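\documentclass[12pt, preprint, authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{{\rm tr}}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\xbar}{\bar{X}_n}
\allowdisplaybreaks

\begin{document}
\title{Note on Estimating the Covariance of the Sample Mean for High-Dimensional Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent The mean vector test of Ayyala et al.\ (2017) for $M$-dependent Gaussian observations needs an estimator of $\tr(\Omega_n)$, where $\Omega_n=n\Cov(\xbar)$. We ask how accurately this trace can be estimated when the autocovariances are otherwise unrestricted. On the scale that matters for the test, the minimax mean squared error has order $\sqrt{M/n}$ in every dimension $p$. The sharp constant is $(3/2)^{3/2}$ for $p=1$. It increases to $108^{1/4}$ as $p\to\infty$, where an explicit unbiased estimator attains it. We also construct an estimator of $\Omega_n$ that is exactly Wishart and independent of $\xbar$, with $\pi^{-1}\sqrt{2n/M}+O(1)$ degrees of freedom. For $p>n$ this number is optimal among all statistics.
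\end{abstract}
\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be observations of a $p$-dimensional, $M$-dependent stationary Gaussian process with mean $\mu$ and autocovariances $\Gamma(h)$. Consider testing
\begin{equation*}
\mathcal H_0:\mu=0\qquad\mbox{versus}\qquad\mathcal H_A:\mu\neq0 .
\end{equation*}
For large $p$ one usually follows \citet{bs} and \citet{cq} in working with $n\xbar^\top\xbar$. Its null mean is $\tr(\Omega_n)$ and its null variance is $2\tr(\Omega_n^2)$, where
\begin{equation*}
\Omega_n=n\Cov(\xbar)=\sum_{|h|\le M}\Big(1-\frac{|h|}{n}\Big)\Gamma(h).
\end{equation*}

\citet{apr} estimate $\tr(\Omega_n)$ by an unbiased combination $\widehat T$ of the traces of the first $M+1$ sample autocovariances; see \citet{vy} for a related scalar construction. In the corrected analysis of this test by \citet{cho}, the standardized statistic is written as $\Delta_1-\Delta_2$. The term $\Delta_1$ would be present even if $\Omega_n$ were known. The cost of not knowing it is $\Delta_2$, which to first order equals $\{\widehat T-\tr(\Omega_n)\}/\{2\tr(\Omega_n^2)\}^{1/2}$. This term is shown to be negligible under $p=O(n)$, $M=O(n^{1/8})$ and a trace condition on products of four autocovariances.

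We ask how small $\Delta_2$ can be made, by any estimator and without these conditions. That is, we study
\begin{equation}\label{eq:risk}
R_p(n,M)=\inf_{\widehat T}\ \sup\ \frac{\E\{\widehat T-\tr(\Omega_n)\}^2}{\tr(\Omega_n^2)},
\end{equation}
where the supremum is over all $M$-dependent stationary Gaussian processes in $\mathbb R^p$. Counting the unknown traces suggests the order $M/n$. On the other hand, the estimator of \citet{apr} can have risk about $2n$ already for $M=1$, as we check in Section~\ref{sec:upper}. We prove that the true order is $\sqrt{M/n}$ for every $p$, and we find the sharp constants for $p=1$ and for $p\to\infty$. We then show that, at a constant factor in risk, the whole matrix $\Omega_n$ can be estimated with an exact Wishart law, independently of $\xbar$.

Later work on this testing problem has concentrated on other forms of dependence. \citet{ws} and \citet{zcq} drop the inner products of nearby observations. \citet{hwf} use sample autocovariances up to lag $\lceil\min(n,p)^{1/8}\rceil$, for linear processes with $p=O(n)$ whose coefficients do not sum to zero. To our knowledge \eqref{eq:risk} has not been studied.

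The closest results concern Brownian motion observed with noise, whose increments form a nearly noninvertible scalar MA(1) process. \citet{gj} found the rate $n^{-1/4}$ and the efficient variance for estimating its volatility, and \citet{cms} gave a sharp minimax estimator in the sine basis. For $p=M=1$, our constant is the largest value of their efficient variance after normalization. Our spectral weights are modelled on the efficient kernel of \citet{bhls}. The new points are that $M$ and $p$ are arbitrary, and that high dimension has a different constant, for which the lower bound uses a time-irreversible bivariate process.

As for exact distributions, \citet{dt} obtain finite-sample tests under moving average errors by splitting the data into subsamples of independent observations. Series estimators such as that of \citet{sun} are Wishart only in the limit. The separated block means of \citet{cho} are exactly independent, but their normalized covariance is not $\Omega_n$.

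Section~\ref{sec:minimax} determines the minimax risk and Section~\ref{sec:wishart} treats the Wishart estimator. Sections~\ref{sec:two} and \ref{sec:power} record the consequences for two samples and for the power of the test.

\section{Minimax estimation of $\tr(\Omega_n)$}\label{sec:minimax}

\subsection{Assumptions and notations}

Our only assumption is the following.
\begin{itemize}
\item[(A1)] $(X_t)_{t\in\mathbb Z}$ is a stationary Gaussian process in $\mathbb R^p$ with mean $\mu$. Its autocovariances $\Gamma(h)=\Cov(X_t,X_{t+h})$ satisfy $\Gamma(0)\ne0$ and $\Gamma(h)=0$ for $|h|>M$, where $1\le M<n$ is known.
\end{itemize}
Thus the spectral matrix $f(\omega)=\sum_{|h|\le M}\Gamma(h)e^{ih\omega}$ is any nonzero positive semidefinite trigonometric polynomial of degree at most $M$ with real coefficients. Since $\Omega_n$ is a Fej\'er mean of $f$, it is nonzero.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and put
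\[
r=n/M .
\]
Unless stated otherwise, limits are taken as $r\to\infty$, and $\sim$ means that the ratio tends to one. Appending a zero coordinate shows that $R_p$ is nondecreasing in $p$. Let $R_\infty(n,M)=\lim_{p\to\infty}R_p(n,M)$.

The estimators are built from the adjacent block sums
\[
Y_j=M^{-1/2}\sum_{t=(j-1)M+1}^{jM}X_t .
\]
Take $K\le r$ consecutive ones, labelled $Y_1,\ldots,Y_K$. Let $S$ be the $K\times K$ matrix with ones on the first superdiagonal and zeros elsewhere, and let $L=2I-S-S^\top$. Vectors are extended by zeros when needed, so that $x^\top Lx=\sum_t(x_{t+1}-x_t)^2$. The eigenvalues of $L$ are $\lambda_j=4\sin^2\{j\pi/(2K+2)\}$, $1\le j\le K$.

Choose an orthonormal basis $e_1,\ldots,e_{K-1}$ of $\mathbf 1^\perp$ with $e_i^\top Le_j=\ell_j\delta_{ij}$ and $\ell_1\le\cdots\le\ell_{K-1}$. By Cauchy's interlacing theorem,
\begin{equation}\label{eq:interlace}
\lambda_j\le\ell_j\le\lambda_{j+1}.
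\end{equation}
Put $U_j=\sum_te_{jt}Y_t$. For $a>0$ and $\tau\in\{0,2\}$ define
\begin{equation*}
\widehat T(a,\tau)=\sum_{j=1}^{K-1}w_j\|U_j\|^2,\qquad w_j=\frac{\gamma_1}{(a+r\ell_j)^2}+\gamma_2,
\end{equation*}
where $\gamma_1$ and $\gamma_2$ solve
\begin{equation}\label{eq:constraints}
\sum_jw_j=1,\qquad r\sum_jw_j\ell_j=\tau .
\end{equation}
Let $\widehat T_*$ be $\widehat T(\sqrt{12},2)$ computed with $K=\lfloor r\rfloor$. We show below that it is well defined for large $r$.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
As $n/M\to\infty$,
\[
R_1(n,M)\sim\Big(\frac32\Big)^{3/2}\sqrt{\frac Mn}\qquad\mbox{and}\qquad R_\infty(n,M)\sim108^{1/4}\sqrt{\frac Mn}.
\]
Moreover, under (A1) the estimator $\widehat T_*$ is unbiased for $\tr(\Omega_n)$ and
\begin{equation}\label{eq:upper}
\var(\widehat T_*)\le\{108^{1/4}+o(1)\}\sqrt{M/n}\;\tr(\Omega_n^2),
\end{equation}
where the $o(1)$ term depends only on $n/M$.
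\end{theorem}

In particular, once $n/M$ is large enough, $1.83\le\sqrt{n/M}\,R_p(n,M)\le3.23$ for all $p$ simultaneously.

\subsection{Proof of the upper bounds}\label{sec:upper}

The sequence $(Y_j)$ is stationary and $1$-dependent. Write $\Lambda_0=\Cov(Y_j)$ and $\Lambda_1=\Cov(Y_j,Y_{j+1})$, and define
\[
F=\Lambda_0+\Lambda_1+\Lambda_1^\top,\qquad H=\frac{\Lambda_0-\Lambda_1-\Lambda_1^\top}{4r},\qquad C=\frac{\Lambda_1-\Lambda_1^\top}{2},
\]
and $G(\ell)=(1-\ell/4)F+r\ell H$. The spectral matrix of $(Y_j)$ is
\[
g(\omega)=G(2-2\cos\omega)+2i\sin(\omega)\,C.
\]
The first lemma says that $\Omega_n$ is exactly the real part of $g$ at the frequency $\arccos(1-1/r)$.

\begin{lemma}[reduction to block sums]\label{lem:block}
We have
\begin{equation}\label{eq:omega}
\Omega_n=\Lambda_0+\Big(1-\frac1r\Big)(\Lambda_1+\Lambda_1^\top)=G(2/r)=\Big(1-\frac1{2r}\Big)F+2H .
\end{equation}
The matrices $F$ and $H$ are positive semidefinite, and
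\begin{equation}\label{eq:C}
4\|C\|^2/r\le2\|F\|\|H\|+2\tr(FH).
\end{equation}
\end{lemma}

\begin{proof}
Counting pairs of indices gives $\Lambda_0=\sum_{|h|\le M}(1-|h|/M)\Gamma(h)$ and $\Lambda_1=\sum_{h=1}^M(h/M)\Gamma(h)$. This proves \eqref{eq:omega}. Also $F=g(0)$ and $4rH=g(\pi)$ are positive semidefinite.

With $x=2\tan(\omega/2)$ we have $g(\omega)/\cos^2(\omega/2)=F+rx^2H+2ixC$. The trace of a product of two positive semidefinite matrices is nonnegative. Applying this to $g(\omega)g(-\omega)$ gives
\[
4x^2\|C\|^2\le\|F+rx^2H\|^2 .
\]
Divide by $rx^2$ and take the infimum over $x\ne0$.
\end{proof}

\begin{lemma}[mean and variance]\label{lem:var}
Suppose $K/r\to\rho\in(0,1]$. For large $r$, the system \eqref{eq:constraints} has a unique solution, $\E\widehat T(a,\tau)=\tr\,G(\tau/r)$, and
\[
\var\,\widehat T(a,\tau)\le\frac{1+o(1)}{\rho\sqrt{ar}}\Big\{5\|F\|^2+2a\,\tr(FH)+a^2\|H\|^2+\frac{4a}{r}\|C\|^2\Big\}.
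\]
The $o(1)$ term does not depend on the process and is uniform for $a$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
The covariance matrix of $(Y_1,\ldots,Y_K)$ is
\[
(I-L/4)\otimes F+rL\otimes H+(S-S^\top)\otimes C.
\]
Hence the $U_j$ are centered, $\Cov(U_j)=G(\ell_j)$, and $\Cov(U_i,U_j)=\kappa_{ij}C$ for $i\ne j$, where $\kappa_{ij}=e_i^\top(S-S^\top)e_j$. Since $G$ is affine, \eqref{eq:constraints} gives the mean.

We have $\sum_i\kappa_{ij}^2\le\sum_t(e_{j,t+1}-e_{j,t-1})^2\le4\ell_j$. Put $x_j=\sqrt{r\ell_j}$ and $s_k=\sum_jw_j^2x_j^{2k}$. Using $|w_iw_j|\le(w_i^2+w_j^2)/2$, $0\le\ell_j\le4$ and $\tr(FH)\ge0$, we obtain
\begin{align}
\var\,\widehat T(a,\tau)&=2\sum_jw_j^2\|G(\ell_j)\|^2+2\|C\|^2\sum_{i\ne j}w_iw_j\kappa_{ij}^2\label{eq:exactvar}\\
&\le2s_0\|F\|^2+4s_1\tr(FH)+2s_2\|H\|^2+8s_1\|C\|^2/r.\nonumber
\end{align}

It remains to evaluate $s_k$. By \eqref{eq:interlace}, $x_j\ge j/\sqrt r$, and $x_{\lceil y\sqrt r\rceil}\to\pi y/\rho$ for each $y>0$. Dominated convergence gives, for integers $0\le k<m$,
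\[
\sigma_{km}:=\sum_j\frac{x_j^{2k}}{(a+x_j^2)^m}\sim\frac{\rho\sqrt r}{\pi}\int_0^\infty\frac{x^{2k}\,dx}{(a+x^2)^m}.
\]
The same argument applies along any sequence of values of $a$ with a positive limit, so the convergence is locally uniform in $a$.

The system \eqref{eq:constraints} reads
\[
\gamma_1\sigma_{02}+\gamma_2(K-1)=1,\qquad\gamma_1\sigma_{12}+\gamma_2\sum_jx_j^2=\tau,
\]
and $\sum_jx_j^2\sim2\rho r^2$. Its determinant is therefore nonzero for large $r$, with $\gamma_1\sim1/\sigma_{02}$ and $\gamma_2=O(r^{-2})$. For $k\le2$ we have $\gamma_2^2\sum_jx_j^{2k}=O(r^{-1})$, whereas $\sigma_{k4}/\sigma_{02}^2$ has order $r^{-1/2}$. By Minkowski's inequality, $s_k\sim\sigma_{k4}/\sigma_{02}^2$.

Finally, $\int_0^\infty(1+x^2)^{-2}dx=\pi/4$, and $\int_0^\infty x^{2k}(1+x^2)^{-4}dx$ equals $5\pi/32$, $\pi/32$, $\pi/32$ for $k=0,1,2$. Thus $2(s_0,s_1,s_2)\sim(5,a,a^2)/(\rho\sqrt{ar})$.
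\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Unbiasedness follows from Lemma~\ref{lem:var} and \eqref{eq:omega}. Let $u=\|F\|$, $v=\|H\|$, $z=\tr(FH)\ge0$ and $a=\sqrt{12}$. By \eqref{eq:C} and $2auv\le u^2+12v^2$, the expression in braces in Lemma~\ref{lem:var} is at most
\[
5u^2+2auv+12v^2+4az\le6(u^2+4v^2+4z).
\]
By \eqref{eq:omega}, $u^2+4v^2+4z\le\{1-1/(2r)\}^{-2}\tr(\Omega_n^2)$. Since $6/\sqrt a=108^{1/4}$, this proves \eqref{eq:upper}, and with it the upper bound for $R_\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound for $R_1$]
For $p=1$ we choose $a$ from the data. Here $C=0$. The estimator will be scale equivariant, so we may assume $F=u$ and $H=v$ with $u+2v=1$. Then $\Omega_n\to1$ uniformly. Put
\[
\Psi(a,u)=a^{-1/2}(5u^2+2auv+a^2v^2),
\]
and let $a(u)$ be the point of $[1/2,25]$ nearest to $u/v\in[0,\infty]$. We claim that $\Psi(a(u),u)\le(3/2)^{3/2}$. If $a(u)=u/v$, the value is $8u^{3/2}v^{1/2}$, whose maximum is $(3/2)^{3/2}$, at $u=3/4$. If $u<v/2$, the value is at most $8(1/2)^{3/2}v^2<1$. If $u>25v$, it is at most $8u^2/5\le1.6$. This proves the claim.

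Fix $\epsilon\in(0,1)$. From the first $\lfloor\epsilon r\rfloor$ block sums compute $\widehat T(1,0)/\widehat T(1,2)$, and let $\hat u$ be the nearest point of $[0,1]$. By Lemma~\ref{lem:var}, $\hat u-u\to0$ in probability, uniformly in the process.

Skip one block and compute $\widehat T(a(\hat u),2)$ from the remaining block sums, which are independent of $\hat u$. Given $\hat u$, this estimator is unbiased, with variance at most $\{1+o(1)\}\Psi(a(\hat u),u)/\{(1-\epsilon)\sqrt r\}$. The function $(u',u)\mapsto\Psi(a(u'),u)$ is continuous on $[0,1]^2$. Hence $\limsup\sqrt r\,R_1\le(3/2)^{3/2}/(1-\epsilon)$, and we let $\epsilon\to0$.
\end{proof}

We can now check the claim made in the introduction. For $M=1$, the estimator of \citet{apr} is $\sum_jw_j\|U_j\|^2$, where $w_j$ is affine in $\ell_j$ and satisfies \eqref{eq:constraints} with $\tau=2$. By \eqref{eq:interlace}, $n^{-1}\sum_j\ell_j^k\to\binom{2k}{k}$, so $nw_j=3-\ell_j+o(1)$. Take $X_t=\varepsilon_t-\varepsilon_{t-1}$, with $\varepsilon_t$ independent $N(0,I_p)$. Then $F=C=0$, $G(\ell)=\ell I_p$ and $\tr(\Omega_n^2)=4p/n^2$. By \eqref{eq:exactvar}, the variance is asymptotic to $2p(54-120+70)/n$. The risk is thus asymptotic to $2n$. The conditions of \citet{cho} exclude this process.

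\subsection{Proof of the lower bounds}

We use circulant embedding. Let $N=n+M$, and let $\omega_j$ run over the $N$ multiples of $2\pi/N$ in $(-\pi,\pi]$. A sample of length $n$ with spectral matrix $f$ of degree at most $M$ has the law of $n$ consecutive terms of an $N$-periodic stationary Gaussian sequence. The covariance matrix of one period is block diagonal in the unitary Fourier basis, with blocks $f(\omega_j)$. Indeed, the periodic autocovariance $\sum_k\Gamma(h+kN)$ equals $\Gamma(h)$ for $|h|<n$.

For a trigonometric polynomial $q=\sum_hq_he^{ih\omega}$ write $[q]=\sum_h(1-|h|/n)q_h$, so that $\Omega_n=[f]$. Fix $a,\eta>0$ and define
\begin{gather*}
\phi(\omega)=\Big|\frac1{M+1}\sum_{t=0}^Me^{it\omega}\Big|^2=\sum_{|h|\le M}\phi_he^{ih\omega},\\
\psi=\eta\{1+r(1-\phi)\},\qquad f_1(\omega)=a+r|1-e^{iM\omega}|^2+\psi(\omega).
\end{gather*}
The $\phi_h$ are probabilities, so
\[
1-1/r\le[\phi]\le1,\qquad\eta\le[\psi]\le2\eta,\qquad[f_1]=a+2+[\psi].
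\]
The term $\psi$ adds little to $\Omega_n$, but it hides the zeros of $1-e^{iM\omega}$ away from the origin.

\begin{lemma}[information bound]\label{lem:info}
For fixed $a$ and $\eta$,
\[
\mathcal J:=\sum_j\frac{\phi(\omega_j)^2}{f_1(\omega_j)^2}\le\{1+o(1)\}\frac{\sqrt r}{4a^{3/2}} .
\]
\end{lemma}

\begin{proof}
We first show that $\phi/(1-\phi)\le3\pi^2/(M\omega)^2$ for $0<|\omega|\le\pi$. If $|\omega|\le\pi/M$, then
\[
1-\phi\ge\frac{2\omega^2}{\pi^2}\sum_h\phi_hh^2=\frac{M(M+2)\omega^2}{3\pi^2},
\]
which suffices. Otherwise we use $\phi\le\{(M+1)\sin(\omega/2)\}^{-2}\le\min\{1/2,\pi^2/(M\omega)^2\}$.

The points $y_j=M\omega_j$ have spacing $2\pi/(r+1)$. Let $\delta=r^{-1/3}$. For $|y|\le\delta$ we have $|1-e^{iy}|^2\ge(1-\delta^2)y^2$. The terms with $|y_j|\le\delta$ therefore contribute at most
\[
\frac1{a^2}+\frac{r+1}{2\pi}\int_{\mathbb R}\frac{dy}{\{a+r(1-\delta^2)y^2\}^2}\sim\frac{\sqrt r}{4a^{3/2}}.
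\]
Each other term is at most $9\pi^4/(\eta^2r^2y_j^4)$. These terms sum to $O\{r^{-2}(\delta^{-4}+r\delta^{-3})\}=O(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound for $R_1$]
Take $\mu=0$ and the spectral densities $f_1+\xi\phi$, $0\le\xi\le\eta$. Then $\Omega_n=[f_1]+\xi[\phi]\le a+2+3\eta$. The Fisher information about $\xi$ in a whole period is at most $\mathcal J/2$.

For a regular family on an interval of length $\eta$ with information at most $I$, the van Trees inequality \citep{gl} with a squared cosine prior bounds the maximal mean squared error of every estimator below by $(I+4\pi^2/\eta^2)^{-1}$. Hence
\[
R_1\ge\frac{[\phi]^2}{(a+2+3\eta)^2(\mathcal J/2+4\pi^2/\eta^2)}.
\]
Apply Lemma~\ref{lem:info} and then let $\eta\to0$. This gives $\liminf\sqrt r\,R_1\ge8a^{3/2}/(a+2)^2$, which equals $(3/2)^{3/2}$ at $a=6$.
\end{proof}

In high dimension we pair a white noise with its own lag-$M$ difference. Let
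\[
b(\omega)=\big(\sqrt a,\ \sqrt r\,(1-e^{iM\omega})\big)^\top,\qquad f_2=bb^*+\psi I_2 .
\]
The largest eigenvalue of $f_2(\omega)$ is $f_1(\omega)$, and
\begin{equation}\label{eq:f2}
[f_2]=\begin{pmatrix}a+[\psi]&\sqrt{a/r}\\ \sqrt{a/r}&2+[\psi]\end{pmatrix}.
\end{equation}

\begin{lemma}[many rotated copies]\label{lem:copies}
For fixed $n,M,a,\eta$, we have $R_\infty(n,M)\ge2[\phi]^2/(\mathcal J\,\|[f_2]\|^2)$.
\end{lemma}

\begin{proof}
In this proof $p=2k$ and $k\to\infty$, with everything else fixed. The model and the loss are invariant under $X_t\mapsto OX_t$ for orthogonal $O$. By Jensen's inequality, averaging an estimator over $O$ does not increase its maximal risk. We may therefore assume that $\widehat T$ is a function of the Gram matrix $\mathbb G=(X_s^\top X_t)_{s,t\le n}$.

Let the process consist of $k$ independent centered bivariate processes, each with spectral matrix $f_2+\xi\phi I_2/(2\sqrt k)$, where $|\xi|\le k^{1/4}$. For large $k$ this matrix is at least $(\eta/2)I_2$. Uniformly in $\xi$,
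\begin{equation}\label{eq:local}
\tr(\Omega_n)=k\,\tr[f_2]+\sqrt k\,[\phi]\,\xi,\qquad\tr(\Omega_n^2)\sim k\|[f_2]\|^2 .
\end{equation}
Let $\Sigma_\xi$ be the $2n\times2n$ covariance matrix of one bivariate sample, and let $D=(\phi_{s-t})_{s,t\le n}$. Put $W_k=(\mathbb G-\E_0\mathbb G)/\sqrt k$. For fixed $\xi$, Lyapunov's theorem shows that $W_k$ converges in law to a Gaussian symmetric matrix $W$ with mean $\xi D$ and
\[
\var\{\tr(AW)\}=V(A):=2\tr\big[\{(A\otimes I_2)\Sigma_0\}^2\big]\qquad(A=A^\top).
\]

The densities also converge pointwise. To see this, let $d_i$ be the eigenvalues of $\Sigma_\xi^{1/2}(A\otimes I_2)\Sigma_\xi^{1/2}$, so that $\sum_id_i^2\ge\eta^2\|A\|^2/2$. Then
\[
\big|\E e^{i\tr(AW_k)}\big|=\prod_i(1+4d_i^2/k)^{-k/4}\le(1+2\eta^2\|A\|^2/k)^{-k/4}.
\]
The right side decreases in $k$ and is integrable for $k>n(n+1)$. Fourier inversion and dominated convergence give the claim.

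The limit is a Gaussian shift model with information $\mathcal I=\sup_{A\ne0}\tr^2(AD)/V(A)$. Under the prior $N(0,s^2)$, its Bayes risk is $(\mathcal I+s^{-2})^{-1}$. For any estimators $\hat\xi_k(W_k)$, it follows that
\[
\liminf_k\ \sup_{|\xi|\le k^{1/4}}\E_\xi(\hat\xi_k-\xi)^2\ge(\mathcal I+s^{-2})^{-1}.
\]
Indeed, bound the supremum below by the prior integral over $|\xi|\le k^{1/4}$, and apply Fatou's lemma in the observation $w$. For fixed $w$, pass to a subsequence along which the integral over $\xi$ tends to its lower limit and $\hat\xi_k(w)$ converges in $[-\infty,\infty]$. Then apply Fatou's lemma in $\xi$. Letting $s\to\infty$ and using \eqref{eq:local}, we get $R_\infty\ge[\phi]^2/(\mathcal I\|[f_2]\|^2)$.

It remains to show that $\mathcal I\le\mathcal J/2$. Pad $A$ with zeros to order $N$, and let $\hat A_{jl}$ be its entries in the Fourier basis. By circulant embedding, $\tr(AD)=\sum_j\hat A_{jj}\phi(\omega_j)$ and
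\[
V(A)=2\sum_{j,l}|\hat A_{jl}|^2\,\tr\{f_2(\omega_j)f_2(\omega_l)\}\ge2\sum_j\hat A_{jj}^2f_1(\omega_j)^2 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Combine Lemmas~\ref{lem:info} and \ref{lem:copies} with \eqref{eq:f2}, and let $\eta\to0$. This gives
\[
\liminf\sqrt r\,R_\infty\ge\frac{8a^{3/2}}{a^2+4},
\]
which equals $108^{1/4}$ at $a=\sqrt{12}$. Theorem~\ref{thm:main} is proved.

\section{An exact Wishart estimator}\label{sec:wishart}

Let $\nu\ge1$ be an integer. Call a possibly randomized statistic $\widehat\Omega$ a \emph{Wishart estimator with $\nu$ degrees of freedom} if, for every process satisfying (A1), it is independent of $\xbar$ and $\nu\widehat\Omega$ has the law $W_p(\nu,\Omega_n)$. For independent observations the sample covariance matrix has this property with $\nu=n-1$.

\begin{theorem}\label{thm:wishart}
Let $n\ge3M$.
\begin{itemize}
\item[(a)] If $n/M\ge\frac{\pi^2}{2}(\nu+1)^2+7$, then a Wishart estimator with $\nu$ degrees of freedom exists for every $p$. It has the form $\nu^{-1}\sum_{j=1}^\nu Z_jZ_j^\top$, where the $Z_j$ are fixed linear combinations of the observations. They are independent $N(0,\Omega_n)$ vectors, independent of $\xbar$.
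\item[(b)] If $n/M\le\frac{\pi^2}{2}(\nu+1)^2-7$ and $p>n$, then no Wishart estimator with $\nu$ degrees of freedom exists.
\end{itemize}
\end{theorem}

The risk of $\tr(\widehat\Omega)$ in \eqref{eq:risk} is exactly $2/\nu$. For the largest $\nu$ in (a), it is asymptotic to $\pi\sqrt{2M/n}$, which exceeds $R_\infty$ by the factor $\pi/3^{3/4}\approx1.38$. For every $p$, the inequality $2/\nu\ge R_1$ shows that $\nu\le\{1.09+o(1)\}\sqrt{n/M}$.

Part (a) uses a real subspace on which the shift compresses to a scalar. Over $\mathbb C$, the possible dimensions of such subspaces were determined by \citet{gaaya}. We need real coefficients and give a direct construction.

\begin{lemma}[truncated sine waves]\label{lem:sine}
Let $0<\theta<\pi/3$ and $k\ge1$. There is a $k$-dimensional space of real sequences supported in $\{1,\ldots,\lceil k\pi/\theta\rceil\}$ on which the bilinear form
\[
Q(x,y)=\sum_tx_ty_{t+1}-\cos\theta\sum_tx_ty_t
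\]
vanishes identically.
\end{lemma}

\begin{proof}
Let $s_t=\sin(\theta t)$ for $t\ge0$ and $s_t=0$ for $t<0$. If $x$ has finite support in $\{1,2,\ldots\}$, the identity $s_{t+1}+s_{t-1}=2s_t\cos\theta$ gives
\begin{equation}\label{eq:anti}
Q(x,s)=-Q(s,x)=\frac12\sum_tx_t(s_{t+1}-s_{t-1}).
\end{equation}
Let $s^{\le m}$ be $s$ with all entries after the $m$th set to zero. By telescoping,
\begin{equation}\label{eq:trunc}
Q(s^{\le m},s)=\tfrac12s_ms_{m+1}=-Q(s^{\le m},s^{\le m}).
\end{equation}

Fix $i\le k$ and put $m=m_i=\lceil i\pi/\theta\rceil-1$, so that $s_{m-1}s_m>0\ge s_ms_{m+1}$. Consider the affine plane of sequences $x$ with $x_t=s_t$ for $t<m$ and $x_t=0$ for $t>m+1$. On this plane $Q(x,s)$ is affine. Since $\cos\theta>1/2$, the function $Q(x,x)$ is a strictly concave quadratic.

By \eqref{eq:trunc}, $Q(x,x)+Q(x,s)$ vanishes at $s^{\le m-1}$ and at $s^{\le m}$, so it is nonnegative on the segment between them. Also $Q(x,s)$ is positive at the first point and nonpositive at the second. Hence the line $\{Q(x,s)=0\}$ contains a point with $Q(x,x)\ge0$. Along this line $Q(x,x)\to-\infty$, so the line contains a point $x^{(i)}$ with $Q(x^{(i)},x^{(i)})=0$.

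For $i<l$ we have $m_l\ge m_i+3$, so $x^{(l)}_t=s_t$ for $t\le m_i+2$. Therefore $Q(x^{(i)},x^{(l)})=Q(x^{(i)},s)=0$, and $Q(x^{(l)},x^{(i)})=Q(s,x^{(i)})=0$ by \eqref{eq:anti}. The $x^{(i)}$ are linearly independent, because $x^{(i)}$ is nonzero at $m_i-1$, where the earlier ones vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wishart}(a)]
Take $k=\nu+1$, $K=\lfloor r\rfloor$ and $\cos\theta=1-1/r$. Then $\sqrt{2/r}\le\theta<\pi/3$ and
\[
(K-2)\theta\ge(r-3)\sqrt{2/r}\ge\sqrt{2(r-6)}\ge k\pi .
\]
So the space in Lemma~\ref{lem:sine} is supported in $\{1,\ldots,K-2\}$. Choose in it orthonormal sequences $c_1,\ldots,c_\nu$, each with sum zero, and put $Z_j=\sum_tc_{jt}Y_{t+1}$.

The $Z_j$ are centered. By Lemma~\ref{lem:sine} and \eqref{eq:omega},
\[
\Cov(Z_i,Z_j)=\delta_{ij}\{\Lambda_0+\cos\theta\,(\Lambda_1+\Lambda_1^\top)\}=\delta_{ij}\Omega_n .
\]
They involve only the $X_t$ with $M<t\le n-M$, and for these $\Cov(X_t,\xbar)$ does not depend on $t$. Since the coefficients sum to zero, $\Cov(Z_j,\xbar)=0$. Joint normality gives independence.
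\end{proof}

For (b), we first show that an arbitrary Wishart estimator yields a subspace of a similar kind.

\begin{lemma}[from statistics to subspaces]\label{lem:rigid}
Suppose that a Wishart estimator with $\nu$ degrees of freedom exists for some $p>n$. Then there is a $(\nu+1)$-dimensional subspace of $\mathbb R^n$ whose elements satisfy
\begin{equation}\label{eq:incr}
\sum_{t\in\mathbb Z}(x_{t+h}-x_t)^2=\frac{2h}{n}\|x\|^2,\qquad1\le h\le M .
\end{equation}
\end{lemma}

\begin{proof}
By appending zero coordinates we may assume $p=n+1$. Choose measurably a $\nu\times p$ square root of $\nu\widehat\Omega$, and multiply it on the left by an independent Haar orthogonal matrix. The result is a randomized statistic $(Z,\zeta)$, with last column $\zeta$, whose rows are independent $N(0,\Omega_n)$ vectors, independent of $\xbar$.

Apply it to the data matrix $(\Xi,y)$ with $y=\Xi\beta+\varepsilon$. Here $\Xi$ is $n\times n$ with independent $N(0,1)$ entries, $\beta\in\mathbb R^n$, and $\varepsilon$ is an independent centered scalar $M$-dependent stationary Gaussian series with covariance matrix $T$. Put $\sigma_T^2=\mathbf 1^\top T\mathbf 1/n$. For every $\beta$,
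\begin{equation}\label{eq:pivot}
(\zeta-Z\beta,\ \mathbf 1^\top\varepsilon/\sqrt n)\ \mbox{ has law }\ N(0,\sigma_T^2I_{\nu+1}).
\end{equation}

Now draw $\beta$ independently from $N(0,s^2I_n)$. For $T=0$, \eqref{eq:pivot} says that $\zeta=Z\Xi^{-1}y$ almost surely. In this case $(\Xi,y)$ has an almost everywhere positive density. So the identity holds for Lebesgue almost every data matrix, and hence almost surely for every $T$.

Let $B$ be the matrix $Z\Xi^{-1}$ with the row $\mathbf 1^\top/\sqrt n$ appended. It is a function of $(\Xi,y)$ and the randomization. Since $\zeta-Z\beta=Z\Xi^{-1}\varepsilon$, \eqref{eq:pivot} says that $B\varepsilon$ has law $N(0,\sigma_T^2I_{\nu+1})$.

As $s\to\infty$, the total variation distance between $(\Xi,\Xi\beta+\varepsilon,\varepsilon)$ and $(\Xi,\Xi\beta,\varepsilon)$ tends to zero, as one sees by conditioning on $(\Xi,\varepsilon)$. Under the second law, $B$ is independent of $\varepsilon$ and its distribution does not involve $T$. These distributions are tight, because $Z$ and $\Xi$ each have independent standard normal entries.

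Let $B_*$ be a subsequential limit in law, taken independent of $\varepsilon$. For every $T$, the vector $B_*\varepsilon$ has law $N(0,\sigma_T^2I_{\nu+1})$. Thus, for all $v\in\mathbb R^{\nu+1}$ and $\lambda>0$,
\[
\E\exp(-\lambda v^\top B_*TB_*^\top v)=\exp(-\lambda\sigma_T^2\|v\|^2).
\]
By uniqueness of Laplace transforms, $B_*TB_*^\top=\sigma_T^2I_{\nu+1}$ almost surely. Apply this to white noise and to its lag-$h$ differences, $1\le h\le M$. Almost every realization of $B_*$ then has orthonormal rows whose span satisfies \eqref{eq:incr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wishart}(b)]
Suppose that a Wishart estimator exists. Put $k=\nu+1$ and $K=\lceil r\rceil$. For $x$ in the subspace of Lemma~\ref{lem:rigid}, let $\tilde x\in\mathbb R^K$ have entries $\tilde x_j=M^{-1/2}\sum_{t=(j-1)M+1}^{jM}x_t$.

The Cauchy--Schwarz inequality and \eqref{eq:incr} with $h=M$ give $\tilde x^\top L\tilde x\le2\|x\|^2/r$. Summing over pairs $s<t$ in a common block,
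\[
\|x\|^2-\|\tilde x\|^2=\frac1M\sum_{s<t}(x_s-x_t)^2\le\frac1M\sum_{h=1}^{M-1}\frac{2h}{n}\|x\|^2\le\frac{\|x\|^2}{r}.
\]
So $x\mapsto\tilde x$ is injective, and $\tilde x^\top L\tilde x\le2\|\tilde x\|^2/(r-1)$ on a $k$-dimensional space. By the Courant--Fischer theorem, $\lambda_k\le2/(r-1)$.

Using $\sin^{-2}y<1+y^{-2}$ on $(0,\pi/2)$ and $K+1<r+2$, we obtain
\[
\frac{\pi^2k^2}{2}<\frac{(r+2)^2}{r-3/2}=r+\frac{11}{2}+\frac{49}{4r-6}.
\]
The right side is convex in $r$ and is below $17$ at $r=3$ and $r=10$. The left side is at least $2\pi^2>17$. Hence $r>10$, and then $\pi^2k^2/2<r+7$. This contradicts the hypothesis of (b).
\end{proof}

\section{Two Sample Test}\label{sec:two}

Consider two independent samples satisfying (A1), with sizes $n_g$ and ranges $M_g$, $g=1,2$. The difference $Z_0=\bar X^{(1)}-\bar X^{(2)}$ has law $N(\delta,\Omega)$, where
\[
\delta=\mu^{(1)}-\mu^{(2)},\qquad\Omega=\Omega^{(1)}_{n_1}/n_1+\Omega^{(2)}_{n_2}/n_2.
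\]
The estimator $\widehat T=\widehat T_*^{(1)}/n_1+\widehat T_*^{(2)}/n_2$ is unbiased for $\tr(\Omega)$. Since $\tr(\Omega^{(1)}_{n_1}\Omega^{(2)}_{n_2})\ge0$, \eqref{eq:upper} gives
\begin{equation}\label{eq:two}
\var(\widehat T)\le\{108^{1/4}+o(1)\}\max_g\sqrt{M_g/n_g}\ \tr(\Omega^2),
\end{equation}
with no condition on $n_1/n_2$.

Following the idea of \citet{scheffe}, put $Z_j=Z_j^{(1)}/\sqrt{n_1}+Z_j^{(2)}/\sqrt{n_2}$ for $1\le j\le\nu=\min(\nu_1,\nu_2)$. These are independent $N(0,\Omega)$ vectors, independent of $Z_0$. If $p\le\nu$ and $\Omega$ is nonsingular, Hotelling's statistic
\[
\frac{\nu-p+1}{p}\,Z_0^\top\Big(\sum_{j=1}^\nu Z_jZ_j^\top\Big)^{-1}Z_0
\]
therefore has exactly the $F_{p,\nu-p+1}$ law with noncentrality $\delta^\top\Omega^{-1}\delta$. The same holds for one sample, with $Z_0=\sqrt n\,\xbar$, $\delta=\sqrt n\,\mu$, $\Omega=\Omega_n$ and $\widehat T=\widehat T_*$.

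\section{Asymptotic power}\label{sec:power}

For large $p$, the power formula of \citet{cho} now follows by a routine argument. In either setting of Section~\ref{sec:two}, take the largest $\nu$ allowed by Theorem~\ref{thm:wishart}(a) and define
\[
\widehat V=\frac1{\nu(\nu-1)}\sum_{1\le i\ne j\le\nu}(Z_i^\top Z_j)^2,\qquad\mathcal T=\frac{\|Z_0\|^2-\widehat T}{(2\widehat V)^{1/2}} .
\]
Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution function $\Phi$.

\begin{proposition}
Suppose $M=o(n)$ in each sample and $\tr(\Omega^4)=o\{\tr^2(\Omega^2)\}$. Then
\[
\sup_\delta\Big|P(\mathcal T>z_\alpha)-\Phi\Big(-z_\alpha+\frac{\|\delta\|^2}{\sqrt{2\tr(\Omega^2)}}\Big)\Big|\to0 .
\]
\end{proposition}

\begin{proof}
The $U$-statistic $\widehat V$ is unbiased for $\tr(\Omega^2)$. Since $\E(Z_1^\top Z_2)^4\le9\,\tr^2(\Omega^2)$, its variance is at most $18\,\tr^2(\Omega^2)/\nu$. So it is ratio-consistent.

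Write $\sigma^2=2\tr(\Omega^2)$ and $d=\|\delta\|^2/\sigma$. Then
\[
\frac{\|Z_0\|^2-\widehat T}{\sigma}=\frac{\|Z_0-\delta\|^2-\tr(\Omega)}{\sigma}+d+\frac{2\delta^\top(Z_0-\delta)}{\sigma}-\frac{\widehat T-\tr(\Omega)}{\sigma}.
\]
The first term tends to $N(0,1)$ by Lyapunov's theorem. The third has mean zero and variance at most $4d\,\lambda_{\max}(\Omega)/\sigma=d\cdot o(1)$. The last tends to zero in probability by \eqref{eq:upper} or \eqref{eq:two}. The claim follows along every subsequence on which $d$ converges in $[0,\infty]$, and hence uniformly in $\delta$.
\end{proof}

\section{Concluding remarks}

First, the results depend on the target being the finite-sample matrix $\Omega_n$ and not the long-run covariance $f(0)$. For $X_t=\varepsilon_t-\varepsilon_{t-1}$ we have $f(0)=0$, while the sample has a positive density. A nonnegative unbiased estimator of $\tr f(0)$ would thus vanish almost everywhere, which is impossible. So $f(0)$ has no Wishart estimator at any sample size.

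Second, Theorem~\ref{thm:main} is a worst-case statement. For white noise and $M=1$, the computation in Section~\ref{sec:upper} gives the estimator of \citet{apr} a risk of about $6/n$, which is smaller than that of $\widehat T_*$. The unbiasedness of $\widehat T_*$ and $\widehat\Omega$ uses only second moments, but the variance bounds and the exact laws use normality.

Finally, two questions remain open. The constant $108^{1/4}$ is proved sharp when $p\to\infty$ first; for $2\le p<\infty$ we determine $R_p$ only within a factor $1.76$. For $p\le n$ we determine the order of the largest number of degrees of freedom, but not whether a nonlinear statistic can improve the constant $\sqrt2/\pi$.

\begin{thebibliography}{99}

\bibitem[Ayyala et al.(2017)]{apr} Ayyala, D.N., Park, J., Roy, A. (2017). Mean vector testing for high-dimensional dependent observations. \emph{J. Multivariate Anal.} 153, 136--155.

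\bibitem[Bai and Saranadasa(1996)]{bs} Bai, Z., Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

\bibitem[Barndorff-Nielsen et al.(2008)]{bhls} Barndorff-Nielsen, O.E., Hansen, P.R., Lunde, A., Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica} 76, 1481--1536.

\bibitem[Cai et al.(2010)]{cms} Cai, T.T., Munk, A., Schmidt-Hieber, J. (2010). Sharp minimax estimation of the variance of Brownian motion corrupted with Gaussian noise. \emph{Statist. Sinica} 20, 1011--1024.

\bibitem[Chen and Qin(2010)]{cq} Chen, S.X., Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

\bibitem[Cho et al.(2019)]{cho} Cho, S., Lim, J., Ayyala, D.N., Park, J., Roy, A. (2019). Note on mean vector testing for high-dimensional dependent observations. arXiv:1904.09344.

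\bibitem[Dufour and Torr\`es(1998)]{dt} Dufour, J.-M., Torr\`es, O. (1998). Union-intersection and sample-split methods in econometrics with applications to MA and SURE models. In \emph{Handbook of Applied Economic Statistics}, Marcel Dekker, 465--505.

\bibitem[Gaaya(2010)]{gaaya} Gaaya, H. (2010). On the higher rank numerical range of the shift operator. arXiv:1004.3751.

\bibitem[Gill and Levit(1995)]{gl} Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

\bibitem[Gloter and Jacod(2001)]{gj} Gloter, A., Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.

\bibitem[Hu et al.(2025)]{hwf} Hu, Y., Wang, X., Feng, L. (2025). High dimensional mean test for temporal dependent data. arXiv:2511.22762.

\bibitem[Scheff\'e(1943)]{scheffe} Scheff\'e, H. (1943). On solutions of the Behrens--Fisher problem, based on the $t$-distribution. \emph{Ann. Math. Statist.} 14, 35--44.

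\bibitem[Sun(2013)]{sun} Sun, Y. (2013). A heteroskedasticity and autocorrelation robust $F$ test using an orthonormal series variance estimator. \emph{Econom. J.} 16, 1--26.

\bibitem[Vogelsang and Yang(2016)]{vy} Vogelsang, T.J., Yang, J. (2016). Exactly/nearly unbiased estimation of autocovariances of a univariate time series with unknown mean. \emph{J. Time Series Anal.} 37, 723--740.

\bibitem[Wang and Shao(2020)]{ws} Wang, R., Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. \emph{Ann. Statist.} 48, 2728--2758.

\bibitem[Zhang et al.(2025)]{zcq} Zhang, S., Chen, S.X., Qiu, Y. (2025). Mean tests for high-dimensional time series. \emph{Statist. Sinica} 35, 171--201.

\end{thebibliography}
\end{document}
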